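# Tags that Describe Every Clustering - Capacity Bounds, Constructions and Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The cluster description problem of Davidson, Gourru and Ravi explains a $k$-way clustering by pairwise disjoint sets of tags, one per cluster, such that every item has a tag in the set of its own cluster. The existence of a description says nothing about the clustering if the same tags could have described every other clustering. We ask for the largest number of items for which this can happen, given $t$ tags in all and at most $d$ tags per item. For $d\ge k$ and $t\ge k$ there is no limit. For all $1\le d<k$ and $t\ge 3k$ we show that the answer is
$$\Theta\!\left(t\cdot\frac{\log(k-d+1)}{\log(k/d)}\right),$$
with absolute constants. Counting descriptions gives the same expression with $\log k$ in the numerator. To improve on this we build a clustering with no description adaptively, counting sums of descriptions rather than descriptions. We also find the leading constant in a range where items have few tags. If $d=\lfloor k^\gamma\rfloor$, where $0<\gamma<1$ is fixed and $1/(1-\gamma)$ is not an integer, then the largest number of items per tag tends to the integer $\lfloor 1/(1-\gamma)\rfloor$ as $k\to\infty$.

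## 1 Introduction and Motivation

A clustering is often computed from one kind of data and explained with another. Davidson, Gourru and Ravi [4] find communities of Twitter accounts from the network and explain them by hashtags. Each community receives a set of hashtags, called its descriptor, that touches all of its accounts, and no hashtag is used for two communities. The clustering method never saw the hashtags, so it is tempting to read a successful description as evidence that hashtags and communities are related.

This reading fails when the tags can describe *every* clustering of the items. We call such tags *universal*. There are two obvious ways to be universal. First, each item may have a tag of its own, which is possible exactly when Hall's condition holds and so needs as many tags as items. Second, one fixed choice of $k$ disjoint descriptors may work for all clusterings, which needs $k$ tags on every item.

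These are not the only ways. Take $k=6$, six hashtags `a`, `b`, `c`, `x`, `y`, `z`, and nine accounts. Three accounts use every hashtag except `x`, three use all but `y`, and three use all but `z`. In any clustering, at least three of the six clusters contain no account that omits `x`, and likewise for `y` and `z`. So `x`, `y` and `z` can describe three different clusters, and `a`, `b` and `c` describe the rest. These hashtags are universal, although there are more accounts than hashtags and each account uses fewer than $k$ of them.

We ask how far this can go: *if each item has at most $d<k$ tags, how many items per tag can a universal dictionary have?* We call this number the *capacity* of cluster description.

Section 3 defines the problem and states the main results. Section 4 proves the upper bound and Section 5 gives matching constructions. Section 6 treats leading constants and random clusterings, and Section 7 gives further consequences.

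Our results are the following.

(1) We determine the capacity up to an absolute constant factor for every $1\le d<k$ (Theorem 3.1).

(2) For $d=o(k)$ we determine it asymptotically, away from a discrete set of transition points (Theorem 3.2). For $d=\lfloor k^\gamma\rfloor$ the limit is one item per tag when $0<\gamma<1/2$, two when $1/2<\gamma<2/3$, three when $2/3<\gamma<3/4$, and so on.

(3) We show that the upper bound cannot be proved by choosing a uniformly random clustering. For $d=k-1$, describing all clusterings allows $\Theta(k)$ items per tag, while describing almost all of them allows $\Theta(k\log k)$ (Proposition 6.1).

(4) We show that recognizing universal tags is $\Pi_2^p$-complete for two clusters and at most three tags per item (Theorem 7.1).

## 2 Related Work

Davidson et al. [4] proved that deciding whether a given clustering has a description is **NP**-complete. Sambaturu et al. [14] gave bicriteria approximation algorithms, and Liu et al. [11] studied further formulations. These papers fix the clustering. To our knowledge the capacity question has not been studied. It is in the spirit of Cover's capacity of linear separators [3] and of fitting models to random labels [18].

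A description is a list coloring of the complete multipartite graph whose parts are the clusters, with tag sets as lists. Work on choosability [5, 1] fixes the graph and varies the lists, whereas we fix the lists and vary the graph. For $k=2$, universality is adaptable 2-colorability of the hypergraph of tag sets [7, 9]. The two notions differ for larger $k$.

The best upper bounds we know how to obtain from existing tools come from Occam-style counting [2] and from Tverberg's theorem [16], used as in [17]. Both appear in Proposition 3.3. Our bound improves on the smaller of them by an unbounded factor whenever $k-d\to\infty$ and $k-d=k^{o(1)}$. Our constructions show that no further improvement beyond a constant factor is possible, for any $d<k$.

We borrow three ideas. Counting short sums of vectors is the basis of Maurey's empirical method [13]. Sampling repeatedly from a shrinking region is familiar from active learning [6] and from constructions of small $\varepsilon$-nets [10]. The thresholds $k\approx d^{1+1/L}$ in Theorem 3.2 arise from the same count of collisions as those for frugal coloring [8].

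## 3 The Capacity Problem

A **tag matrix** $Y$ consists of a set $S$ of $n$ items, a set $T$ of $t\ge1$ tags, and a set $Y(s)\subseteq T$ for each item $s$. Different items may have the same tag set. The matrix is **$d$-sparse** if $|Y(s)|\le d$ for all $s$.

A **$k$-clustering** is a map $\pi:S\to[k]$, where $[k]=\{1,\dots,k\}$. Following [4], a **description** of $\pi$ consists of sets $T_1,\dots,T_k\subseteq T$ such that

(a) $T_{\pi(s)}\cap Y(s)\neq\emptyset$ for every item $s$, and

(b) $T_1,\dots,T_k$ are pairwise disjoint.

Unused tags can be added to any descriptor. Hence $\pi$ has a description iff there is a **labeling** $f:T\to[k]$ with $\pi(s)\in f(Y(s))$ for all $s$.

The matrix is **$k$-universal** if every $k$-clustering has a description. We allow empty clusters. For $n\ge k$ this does not affect the definition, since merging clusters preserves the existence of a description.

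Let $N(t,k,d)$ be the largest number of items in a $d$-sparse $k$-universal matrix with $t$ tags. The **capacity** is
$$\operatorname{cap}(k,d)=\sup_{t\ge 1}\frac{N(t,k,d)}{t}.$$
The identity matrix gives $N(t,k,d)\ge t$. If $d,t\ge k$, we may give the same $k$ tags to any number of items, so $N$ is infinite. From now on $1\le d<k$, and we write
$$g=k-d,\qquad \lambda=\frac{\ln k}{\ln(k/d)},\qquad \kappa=\frac{\ln(g+1)}{\ln(k/d)}.$$
Note that $1\le\kappa\le\lambda$.

### 3.1 Capacity of Sparse Tag Matrices

**Theorem 3.1** *There are absolute constants $c,C>0$ such that, for all $1\le d<k$, we have $N(t,k,d)\le C\kappa t$ for every $t$, and $N(t,k,d)\ge c\kappa t$ for every $t\ge3k$. In particular, $\operatorname{cap}(k,d)=\Theta(\kappa)$.*

**Proof:** See Sections 4 and 5.

**Theorem 3.2** *Let $k\to\infty$ and $d=d(k)=o(k)$.*

*(i) If $\lambda$ tends to a finite limit $\lambda_0$ that is not an integer, then $\operatorname{cap}(k,d)\to\lfloor\lambda_0\rfloor$.*

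*(ii) If $\lambda\to\infty$, then $\operatorname{cap}(k,d)=(1+o(1))\lambda$.*

**Proof:** See Section 6.

### 3.2 Two Bounds from Known Tools

**Proposition 3.3** *For $1\le d<k$ we have $N(t,k,d)\le\min\{\lambda t,\ d(t+1)\}$.*

**Proof:** Each of the $k^t$ labelings describes at most $d^n$ clusterings. Universality therefore gives $k^td^n\ge k^n$, that is, $n\le\lambda t$.

Tverberg's theorem [16] says that any $(r-1)(t+1)+1$ or more points in $\mathbb R^t$, with repetitions allowed, can be partitioned into $r$ parts whose convex hulls share a point. If $n>d(t+1)$, apply it with $r=d+1\le k$ to the indicator vectors of the tag sets, and use the parts as clusters. The common point $x$ is nonnegative and has coordinate sum at most $d$. A description would give $\sum_{\tau\in T_j}x_\tau\ge1$ for $d+1$ disjoint sets $T_j$, which is impossible. ∎

For example, when $g=\lceil\ln k\rceil$ both bounds have order $kt$. By Theorem 3.1 the true order, for $t\ge3k$, is $kt\ln\ln k/\ln k$.

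## 4 Finding a Clustering with No Description

**Theorem 4.1** *There is an absolute constant $C_1$ such that, for $1\le d<k$, every $d$-sparse matrix with $n\ge C_1t\,(k/g)\ln(g+1)$ items has a $k$-clustering with no description.*

The idea is as follows. Specifying one labeling takes $t\log k$ bits, but specifying the *sum* of $m$ labelings takes only $O(t\log(2+k/m))$ bits per labeling. A union bound over sums shows that, once some items have been assigned to clusters at random, the remaining labelings must fail in largely the same places. We then aim further assignments at those places and repeat.

**Terminology.** A *pair* is an element $(s,j)$ of $S\times[k]$. For a labeling $f$, let
$$c_f(s,j)=|\{\tau\in Y(s):f(\tau)=j\}|.$$
The pair is a *miss* of $f$ if $c_f(s,j)=0$, and a *repeat* of $f$ if $c_f(s,j)\ge2$. Since $\sum_jc_f(s,j)\le k-g$, the $k$ pairs of any one item satisfy
$$\#\text{misses}\ \ge\ g+\#\text{repeats}.\tag{1}$$

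We define $\pi$ gradually. An item is *placed* once $\pi(s)$ is defined, and is *free* until then. A pair is *free* if its item is free. A labeling is a *survivor* if $(s,\pi(s))$ is not a miss of it for any placed item $s$. The sets of survivors and of free pairs only shrink, and our goal is to leave no survivor.

**Deficit Sets.** The *deficit set* of labelings $f_1,\dots,f_\ell$, where $\ell\ge1$, is
$$\Big\{(s,j):\ \sum_{i=1}^{\ell}c_{f_i}(s,j)<\ell\Big\}.$$
If all the $f_i$ are survivors, this set contains no pair $(s,\pi(s))$ with $s$ placed.

The deficit set is determined by the $t\times k$ matrix with entries $|\{i:f_i(\tau)=j\}|$, whose rows all sum to $\ell$. There are $\binom{m+k}{m}$ nonnegative integer vectors of length $k$ with sum at most $m$. So the number of deficit sets of at most $m$ labelings is at most
$$K_m=\binom{m+k}{m}^{t}.$$

**Lemma 4.2** *Let $B$ be a set of free pairs, let $m\ge1$ be an integer and let $q>0$. One can place at most $3|B|\ln(3K_m)/q$ further items so that, afterwards, every deficit set of at most $m$ survivors contains fewer than $q$ free pairs of $B$.*

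**Proof:** Let $\rho=\ln(3K_m)/q$. First place, arbitrarily, every item that has more than $1/\rho$ pairs in $B$. There are at most $\rho|B|$ such items. Let $B^*$ consist of the pairs of $B$ that are still free.

Each free item now independently selects at most one of its pairs in $B^*$, each with probability $\rho$. This is possible because it has at most $1/\rho$ such pairs. If $s$ selects $(s,j)$, we set $\pi(s)=j$.

Consider a deficit set with at least $q$ pairs in $B^*$, of which $a_s$ belong to item $s$. It contains no selected pair with probability
$$\prod_s(1-\rho a_s)\le e^{-\rho q}=\frac1{3K_m}.$$
So with probability at least $2/3$, every such deficit set of at most $m$ labelings contains a selected pair. By Markov's inequality, with probability at least $1/2$ at most $2\rho|B|$ pairs are selected. Fix an outcome with both properties. A deficit set of at most $m$ survivors contains no selected pair, so it has fewer than $q$ pairs in $B^*$. ∎

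The next lemma confines most misses of all survivors to one smaller set.

**Lemma 4.3** *Suppose every survivor has at most $M$ free misses, where $M>0$. Let $m\ge1$ be an integer, let $0<\delta\le1$, and let $B$ be a set of at most $2mM$ free pairs. One can place at most $24\,\delta^{-2}\ln(3K_m)$ further items and then find a set $B'$ of at most $(m-1)M$ free pairs, such that every survivor has at most $\delta M$ free misses in $B\setminus B'$.*

**Proof:** Apply Lemma 4.2 with $q=\delta^2mM/4$. This places at most the stated number of items. In the rest of the proof, "free" and "survivor" refer to the resulting state. By (1), every survivor has at most $M$ free repeats.

Choose survivors $f_1,f_2,\dots$ greedily, as follows. For a candidate $f_i$, let $E_i$ be the set of its free misses in $B$ that are not misses of any of $f_1,\dots,f_{i-1}$. Accept the candidate if $|E_i|>\delta M$. If the process stops with fewer than $m$ labelings, let $B'$ be the union of their sets of free misses. This set has the required properties.

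Suppose instead that we obtain $f_1,\dots,f_m$. The sets $E_1,\dots,E_m$ are pairwise disjoint. Form $J\subseteq[m]$ by including each index independently with probability $p=\delta/2$. Call a pair of $E_i$ *exposed* if $i\in J$ and the pair is not a repeat of any $f_h$ with $h\in J$. At an exposed pair we have $c_{f_i}=0$ and $c_{f_h}\le1$ for all $h\in J$. So the pair lies in the deficit set of $(f_h)_{h\in J}$.

Each $f_h$ has at most $M$ free repeats. Each of them lies in at most one set $E_i$, and then $i\ne h$, so both indices are in $J$ with probability $p^2$. The expected number of exposed pairs is therefore at least
$$p\sum_{i=1}^m|E_i|-p^2mM\ >\ (p\delta-p^2)\,mM\ =\ q.$$
Thus some deficit set of at most $m$ survivors has more than $q$ free pairs in $B$. This contradicts Lemma 4.2. ∎

**Proof of Theorem 4.1:** Let $I$ be the integer with $k/g<2^I\le2k/g$, and put
$$M_i=\frac{nk}{2^i},\qquad \delta_r=\frac1{2(r+1)(r+2)}.$$
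Note that $\sum_{r\ge0}\delta_r=1/2$. We construct the clustering by Algorithm 1. It serves as an existence proof, and we make no claim about its running time.

---

**Algorithm 1:** A clustering with no description

```
1  Start with all items free.
2  for phase i = 0, 1, ..., I do
3      Let B_0 be the set of all free pairs.
4      for round r = 0, 1, ..., i do
5          Apply Lemma 4.3 with M = M_i, m = 2^(i-r), δ = δ_r, B = B_r.
6          Let B_(r+1) be the resulting set B'.
7      end
8  end
9  Place the remaining items arbitrarily.
```

---

**Claim 1:** At the start of phase $i$ every survivor has at most $M_i$ free misses, and at its end at most $M_{i+1}$.

**Proof of Claim 1:** The first statement is trivial for $i=0$, so it suffices to derive the second from the first.

We have $|B_0|\le nk=2^iM_i$. A round with parameter $m$ returns at most $(m-1)M_i\le2(m/2)M_i$ pairs. So the hypotheses of Lemma 4.3 hold in every round. The last round has $m=1$, and hence $B_{i+1}=\emptyset$.

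Let $f$ be a survivor at the end of the phase. Each of its free misses lies in $B_0$ but not in $B_{i+1}$, so it lies in some $B_r\setminus B_{r+1}$. At the end of round $r$, that pair was free and $f$ was a survivor. So $f$ has at most $\sum_r\delta_rM_i\le M_{i+1}$ free misses, and Claim 1 follows.

**Claim 2:** Lines 2–8 place at most $C_0\,t(k/g)\ln(g+1)$ items, for an absolute constant $C_0$.

**Proof of Claim 2:** Consider round $r$ of phase $i$, and put $b=I-i$. Then $m=2^{I-b-r}$, so $m\le2^{1-b-r}k/g$ and $k/m<2^{b+r}g$. Using $K_m\ge3$ and $\binom{m+k}{m}\le(e(1+k/m))^m$, we get
$$\ln(3K_m)\ \le\ 2tm\ln\!\big(e(1+k/m)\big)\ \le\ \frac{4(b+r+3)}{2^{b+r}}\cdot t\,\frac kg\ln(g+1).$$
The round places at most $96(r+1)^2(r+2)^2\ln(3K_m)$ items. Claim 2 therefore holds with
$$C_0=384\sum_{b,r\ge0}\frac{(r+1)^2(r+2)^2(b+r+3)}{2^{b+r}}<\infty.$$

Now take $C_1=2C_0$. By Claim 2, at least $n/2$ items are free before line 9. By (1), every labeling then has at least $gn/2$ free misses. By Claim 1, a survivor has at most $M_{I+1}<gn/2$ free misses. So there is no survivor, and the clustering has no description. ∎

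## 5 Constructing Universal Tag Matrices

We give two constructions, one for $d$ well below $k$ and one for $d$ close to $k$. Both use a matrix in which small groups of items can be given distinct common tags.

**Lemma 5.1** *Let $t,h,d,n,L$ be positive integers with $h\le t/3$, $d\le2t$ and*
$$h\left(\frac d{2t}\right)^{L}\ \ge\ \ln(4tn^L).\tag{2}$$
*There is a $d$-sparse matrix with $n$ items and $t$ tags with the following property. Any $t-h$ or fewer pairwise disjoint groups, each of at most $L$ items, can be given distinct tags so that each group's tag is carried by all of its items.*

**Proof:** Give each tag to each item independently with probability $p=d/(2t)$. By the Chernoff bound, a given item has more than $d$ tags with probability at most $e^{-d/6}$. Since $d/6=tp/3\ge hp^L\ge\ln(4n)$, the matrix fails to be $d$-sparse with probability at most $1/4$.

Suppose the stated property fails. By Hall's theorem there are $r$ disjoint nonempty groups, with $1\le r\le t-h$, and a set of $r-1$ tags, such that none of the groups has a common tag outside this set. There are at most $(tn^L)^r$ choices of the groups and the set. Since the groups are disjoint, a given choice has probability at most
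$$(1-p^L)^{r(t-r+1)}\le e^{-rhp^L}\le(4tn^L)^{-r}.$$
So the property fails with probability at most $\sum_{r\ge1}4^{-r}=1/3$. As $1/4+1/3<1$, the required matrix exists. ∎

### 5.1 Splitting Clusters into Groups

**Lemma 5.2** *Let $t\ge3k$, $L\ge1$ and $n=L(t-2k)$. If (2) holds with $h=k$, then $N(t,k,d)\ge n$.*

**Proof:** Take the matrix from Lemma 5.1. Given a clustering, split each cluster into as few groups of size at most $L$ as possible. There are at most $n/L+k=t-k$ groups. Give them distinct common tags, and let each descriptor consist of the tags given to the groups of its cluster. ∎

### 5.2 Pools of Items

**Pool Matrices.** The second construction extends the example in Section 1. Suppose $g\le k/16$, and put $R=\lfloor k/(4g)\rfloor\ge k/(8g)$. There are $k$ *main tags*, among which we fix $R$ disjoint *blocks* of size $2g$. The items are divided into $R$ *pools*. An item of pool $i$ carries exactly the main tags outside block $i$. Each pool may also have its own *local tags*, which occur in no other pool, with at most $g$ on any item. Every item then has at most $k-2g+g=d$ tags.

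Given a clustering, we say that pool $i$ can *serve* a set $J_i$ of $2g$ clusters if the items of pool $i$ that lie in these clusters have a description using only local tags. This holds in particular if there are no such items.

If the pools can serve pairwise disjoint sets $J_1,\dots,J_R$, then the clustering has a description. Indeed, give each cluster in $J_i$ its local descriptor and its own main tag from block $i$. That main tag covers all items of the cluster outside pool $i$. The other $k-2gR$ clusters each receive one of the main tags outside the blocks, which every item carries.

We will choose $J_1,\dots,J_R$ in order. Since $2gR\le k/2$, at least $k/2$ clusters are unused at every step.

**Lemma 5.3** *If $g\le k/16$, then $N(2k,k,d)=\Omega\big(k^2\ln(g+1)/g\big)$, with an absolute constant.*

**Proof:** Put $L=\lfloor\ln g/(2\ln6)\rfloor$. Fix an absolute constant $g_0$ such that all $g\ge g_0$ satisfy $1\le L\le g/2$ and $\sqrt g\ge\ln(12g^{3L+1})$.

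If $g<g_0$, use no local tags and put $\lfloor k/4\rfloor$ items in each pool. At each step, at least $k/4\ge2g$ unused clusters contain no item of the current pool, so the pool can serve $2g$ of them. The number of items is $\Omega(k^2/g)$, which suffices because $g$ is bounded.

Now let $g\ge g_0$. Apply Lemma 5.1 with $(t,h,d,n)$ replaced by $(3g,g,g,g^3)$. Condition (2) holds because $g\,6^{-L}\ge\sqrt g$. Call the $g^3$ items of the resulting matrix *types*.

Give each pool its own copy of the $3g$ tags as local tags. Put $\lfloor Lk/4\rfloor$ items in the pool, divided as evenly as possible among the types, and give each item the local tags of its type. There are at most $k+3gR\le2k$ tags and $R\lfloor Lk/4\rfloor=\Omega(k^2\ln(g+1)/g)$ items.

It remains to choose $J_i$. Fewer than $k/4$ clusters have more than $L$ items in pool $i$. So more than $k/4$ unused clusters have at most $L$ items there. Call these clusters eligible.

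Repeatedly choose an eligible cluster, and discard it together with every cluster that shares a type with it in pool $i$. A type has at most $1+Lk/(4g^3)$ items in the pool, so each step discards at most $1+L^2k/(4g^3)$ clusters. In $2g$ steps we discard at most
$$2g+\frac{L^2k}{2g^2}\le\frac k8+\frac k8=\frac k4$$
clusters, so all $2g$ steps can be carried out.

The types occurring in the chosen clusters form $2g$ pairwise disjoint groups of size at most $L$. By Lemma 5.1 these groups have distinct common local tags. So pool $i$ can serve the chosen clusters. ∎

### 5.3 Proof of Theorem 3.1

**Upper Bound.** If $d\le k/2$, then $g+1\ge\sqrt k$, so $\lambda\le2\kappa$ and Proposition 3.3 applies. If $d>k/2$, then $\ln(k/d)\le g/d\le2g/k$, so $(k/g)\ln(g+1)\le2\kappa$ and Theorem 4.1 applies.

**Lower Bound.** A union of $k$-universal matrices on disjoint items and disjoint tags is $k$-universal, and unused tags may be added freely. By taking $\lfloor t/(3k)\rfloor$ copies, it suffices to prove $N(3k,k,d)=\Omega(\kappa k)$. For bounded $k$ the identity matrix is enough, so assume that $k$ is large.

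If $g\le k/16$, use Lemma 5.3 and the inequality $\ln(k/d)\ge g/k$.

If $g>k/16$, put $L=\lfloor\ln k/(2\ln(6k/d))\rfloor$. When $L\ge1$, apply Lemma 5.2 with $t=3k$. Its hypothesis holds because the left side of (2) is at least $\sqrt k$ and the right side is $O(\ln^2k)$. Together with the identity matrix, this gives
$$N(3k,k,d)\ge k\max\{3,L\}=\Omega\!\left(\frac{k\ln k}{\ln(6k/d)}\right).$$
Since $k/d>16/15$, we have $\ln(6k/d)=O(\ln(k/d))$. The bound is therefore $\Omega(\lambda k)$, and $\lambda\ge\kappa$. ∎

## 6 Leading Constants and Random Clusterings

### 6.1 Proof of Theorem 3.2

**Lower Bound.** Fix $0<\varepsilon<1$, and put $t=k\lceil\ln(k/d)\rceil$ and $L=\lfloor(1-\varepsilon)\lambda\rfloor$. Since $k/d\to\infty$, we have $t/k\to\infty$ and $\ln(2t/d)=(1+o(1))\ln(k/d)$.

Suppose $L\ge1$ and $k$ is large. With $h=k$ and $n=L(t-2k)$, the left side of (2) is at least $k^{\varepsilon/2}$ and the right side is $O(\ln^2k)$. So Lemma 5.2 gives
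$$\operatorname{cap}(k,d)\ge(1-o(1))\lfloor(1-\varepsilon)\lambda\rfloor.$$
This is also trivially true when $L=0$. Letting $\varepsilon\to0$ gives the lower bounds in (i) and (ii).

**Upper Bound.** Part (ii) follows from Proposition 3.3. For part (i), put $L=\lfloor\lambda_0\rfloor$ and fix $\varepsilon>0$ with $(L+1)(1/\lambda_0-\varepsilon)>1$.

Take any $d$-sparse $k$-universal matrix and a uniformly random clustering. Let $D_\tau$ be the number of items carrying tag $\tau$, and let $Z_\tau$ be the largest number of them in one cluster. In a description, $\tau$ covers at most $Z_\tau$ items. So $n\le\sum_\tau Z_\tau$ for every outcome.

Call $\tau$ *light* if $D_\tau\le dk^\varepsilon$. The quantity $Z_\tau-L$ is at most the number of sets of $L+1$ items that carry $\tau$ and lie in one cluster. Since $d/k=k^{-1/\lambda}$, a light tag satisfies
$$\mathbb E Z_\tau\le L+\frac{D_\tau^{L+1}}{k^L}\le L+k^{\,1-(L+1)(1/\lambda-\varepsilon)}=L+o(1).$$

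Since $\sum_\tau D_\tau\le nd$, at most $nk^{-\varepsilon}$ tags are not light. For each of them, Jensen's inequality gives
$$\mathbb E Z_\tau\le\ln\mathbb E e^{Z_\tau}\le\ln\!\Big(k\big(1+\tfrac{e-1}{k}\big)^{D_\tau}\Big)\le\ln k+\frac{2D_\tau}{k}.$$

Summing over all tags yields
$$n\le(L+o(1))\,t+n\left(k^{-\varepsilon}\ln k+\frac{2d}{k}\right).$$
The error terms do not depend on the matrix, so $\operatorname{cap}(k,d)\le L+o(1)$. ∎

### 6.2 Random Clusterings Are Easier to Describe

A $d$-sparse matrix that describes at least half of all clusterings satisfies $k^td^n\ge k^n/2$, and hence $n\le2\lambda t$. For $g>\sqrt k$ this order is attained even by universal matrices, since then $\kappa\ge\lambda/2$. We now show that it is also attained for smaller $g$. It follows that a uniformly random clustering cannot replace Algorithm 1.

**Proposition 6.1** *Let $k\to\infty$ and $1\le g\le\sqrt k$. There is a $d$-sparse matrix with $k$ tags and $\Omega(\lambda k)$ items that describes all but an $o(1)$ fraction of the $k$-clusterings.*

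**Proof:** Use a pool matrix with no local tags and $n_1=\lfloor k\ln k/8\rfloor$ items per pool. It has $\Omega(k^2\ln k/g)=\Omega(\lambda k)$ items.

Reveal a uniformly random clustering one pool at a time, choosing $J_i$ after pool $i$ is revealed. Let $W$ be the number of unused clusters that receive no item of the current pool. Conditional on the earlier pools,
$$\mathbb EW\ge\frac k2\Big(1-\frac1k\Big)^{n_1}\ge\frac{k^{3/4}}2.$$
Moving one item changes $W$ by at most one. The bounded differences inequality [12] therefore gives $\Pr[W\le\mathbb EW-a]\le e^{-2a^2/n_1}$ for $a>0$. Hence $W\ge k^{3/4}/4\ge2g$ for large $k$, except with probability at most $e^{-\sqrt k/\ln k}$. There are at most $k$ pools, so with probability $1-o(1)$ every pool can serve $2g$ unused clusters. ∎

## 7 Additional Results and Conclusion

**A Converse to Hall's Condition.** If the items can be matched to distinct tags, the matrix is universal. Theorem 3.1 gives an approximate converse for $d<k$. In a $d$-sparse $k$-universal matrix, every subset of the items is again $k$-universal, so it is at most $C\kappa$ times as large as the set of tags it carries. By Hall's theorem, each item can then be assigned to one of its tags so that no tag receives more than $\lceil C\kappa\rceil$ items.

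**Overlapping Descriptors.** The formulation in [4] can allow a tag to appear in up to $w$ descriptors. This is the same as replacing each tag by $w$ copies. So if $wd<k$, our upper bounds hold with $wt$ and $wd$ in place of $t$ and $d$.

**Recognizing Universality.** Testing one clustering is **NP**-complete [4]. Testing all of them is complete for the next level of the polynomial hierarchy.

**Theorem 7.1** *Deciding whether a 3-sparse tag matrix is 2-universal is $\Pi_2^p$-complete.*

**Proof:** See the supplementary material.

**Conclusion.** When each item has at most $d<k$ tags, the largest number of items per tag for which every $k$-clustering can be described is $\Theta(\log(k-d+1)/\log(k/d))$. Our bounds place no restriction on items with $k$ or more tags. We have not determined the leading constant when $d=\Theta(k)$ or at the transition points of Theorem 3.2, nor the order of $N(t,k,d)$ throughout $k\le t<3k$. We also leave open whether the clustering in Theorem 4.1 can be found in polynomial time.

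# Supplementary Material

## 1 A Complexity Result for Universality

**Proof of Theorem 7.1:** Membership in $\Pi_2^p$ follows from the definition. For hardness we reduce from deciding $\forall\mathbf x\,\exists\mathbf y\,\phi$, where $\phi$ is a 3-CNF formula. This problem is $\Pi_2^p$-complete [15].

We first apply the standard conversion to not-all-equal (NAE) constraints. Add one universal variable $z$. Replace each clause $\ell_1\vee\ell_2\vee\ell_3$ by $\mathrm{NAE}(\ell_1,\ell_2,v)$ and $\mathrm{NAE}(\bar v,\ell_3,z)$, where $v$ is a new existential variable. Some value of $v$ satisfies both constraints iff $\ell_1,\ell_2,\ell_3,z$ are not all equal. For $z$ false this expresses $\phi$, and for $z$ true it expresses $\phi$ with all variables complemented. The new quantified formula is therefore equivalent to the old one.

The tags are the literals, and the items are as follows.

(a) For each variable $u$, there are two items with tag set $\{u,\bar u\}$.

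(b) For each NAE constraint, there are two items whose tag set is its set of literals.

(c) For each universal variable $u$, there is one item with tag set $\{u\}$.

Suppose the formula is true, and consider any 2-clustering. Set a universal variable to true iff its item from (c) is in cluster 1, and extend this to a satisfying assignment. Label true literals 1 and false literals 2. Every item from (a) or (b) has tags with both labels, and every item from (c) has a tag with the label of its cluster. So the clustering has a description.

Conversely, suppose the matrix is 2-universal, and fix values for the universal variables. Put each item from (c) in cluster 1 if its variable is true and in cluster 2 otherwise. Put the two copies of each item from (a) and (b) in different clusters. Take a labeling that describes this clustering, and read label 1 as true. By (a) this is a truth assignment, by (b) it satisfies every constraint, and by (c) it extends the given values. So the formula is true. ∎
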